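# From Parity Checks to the Completeness of Statistical Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is often needed in a population where only a few variables can be measured, while full data exist for a related population. Correa and Bareinboim [2019] (CB) state that their algorithm *Transport\** decides exactly when a target conditional $P^*(y|x)$ is determined by a source distribution $P(v)$ and a target marginal $P^*(w)$. We give a short proof from first principles. Whenever the algorithm fails, one construction hides a parity bit from the measured variables and from the conditioning variables, while exposing it to the query. The models are explicit and strictly positive, and no earlier completeness theorem is used. This proves completeness as CB state it. The converse is false for the algorithm as printed, as a two-variable example shows. We amend two lines and prove the full equivalence for the amended algorithm.

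## 1 Introduction

Data from one population say something about another when the two share causal mechanisms. Pearl and Bareinboim [2011] made this precise for probabilistic queries under the name *statistical transportability*. The main result of CB, their Theorem 2, says that $P^*(y|x)$ is transportable if and only if *Transport\** does not fail.

The hard direction requires two pairs of models that agree on the data and disagree on the query. There are two obstacles. The query is a ratio, so a difference between joint distributions may cancel. Also, the measured set $W$ is arbitrary, so it may detect the difference.

Earlier work treats these obstacles separately. Conditional effects were characterized by Shpitser and Pearl [2006b]. Kivva *et al.* [2023] handle several inputs with positive models, by invoking an unconditional completeness theorem and then distinguishing two cases, one with three subcases. For marginal inputs, Lee and Shpitser [2020] prove completeness when the margins are ancestral, and Lee and Bareinboim [2020] give a sufficient criterion. With arbitrary collections of margins, do-calculus is incomplete [Kivva *et al.*, 2026]. Karvanen [2026] gives operations that extend existing counterexamples to larger graphs.

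Our observation is that the two obstacles are the same. It suffices to change $P^*(x,y)$ while preserving $P^*(w)$ and $P^*(x)$, and one argument, which flips bits along a path, preserves either marginal. First, however, the statement needs a repair.

**Example 1.** Let both diagrams be $X\to Y$, let the mechanism of $Y$ differ between domains, and let $W=\{Y\}$. The printed algorithm checks only that $Y\in W$, and returns $P^*(y)$. Now take $X$ to be a fair bit, with $Y=X$ holding with probability $3/4$ in one target and $1/4$ in another. These targets can share a source, and $Y$ is fair in both, yet $P^*(y|x)$ differs. So the algorithm accepts a query that is not transportable. The reason is that a factor estimated in the target needs its parents to be measured as well.

Throughout, "printed" refers to the proceedings version of CB, which does not include a proof of the theorem. We have not had access to the appendices of the longer technical report, and we claim no priority for the repair.

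Sec. 3 derives the factorization we need. Sec. 4 proves the theorem, and its Lemma 5 is the main contribution. Sec. 5 draws consequences for single factors and for dynamic plans.

## 2 Preliminaries

Capital letters denote sets of variables, $i,j$ denote single variables, and $\sum_S$ sums over the values of $S$. A structural causal model determines each observed variable $i\in V$ by a function $f_i(pa_i,U_i)$ of its parents and some exogenous variables. The exogenous variables are mutually independent. The diagram is acyclic and has an edge $i\leftrightarrow j$ when $U_i\cap U_j\ne\emptyset$.

Observed variables have finite ranges, which the diagram does not prescribe. A function may ignore some of its arguments, so a construction need not use every edge.

Let $\mathcal G,\mathcal G^*$ be the source and target diagrams, and let $\Delta$ be the set of variables pointed to by selection nodes (CB's $T$-nodes). A *pair* $(M,M^*)$ consists of models with these diagrams in which each $i\notin\Delta$ has the same function, arguments and exogenous distribution. In particular,

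$$\mathcal G,\mathcal G^*\text{ agree on directed edges into }V\setminus\Delta\text{ and on bidirected edges within }V\setminus\Delta.\tag{1}$$

**Definition 1 (Transportability).** Let $X,Y,W\subseteq V$, with $Y$ nonempty and disjoint from $X$. The query $P^*(y|x)$ is *transportable* if any two pairs with strictly positive distributions that agree on $P(v)$ and $P^*(w)$ also agree on $P^*(y|x)$.

Positivity of the target can be dropped, as we note after Theorem 1.

We write $\mathcal G[S]$ for an induced subgraph and $\mathcal G_{\underline O}$ for $\mathcal G$ without the directed edges leaving $O$. *Components* and *paths* use edges of either kind, regardless of direction. *C-components* use bidirected edges only. The sets $Pa(S)$ and $An(S)$ include $S$.

## 3 Factorization in the Two Domains

The material of this section is due to Tian and Pearl [2002a; 2002b] and, in its marginal form, to CB. We include the proofs. In a model with diagram $\mathcal G$, put

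$$Q[S](v)=\Pr\{f_i(pa_i,U_i)=v_i\text{ for all }i\in S\},\qquad Q_O[S]=\sum\nolimits_{S\setminus O}Q[S].$$

CB write $Q_O[S]$ as $Q[S\cap O\,\|\,S\setminus O]$. Stars denote the same quantities in the target. By definition, $Q[S]$ depends only on the values of $Pa(S)$, and $Q[S]\ge Q[V]=P(v)$. Also $Q^*[S]=Q[S]$ if $S\cap\Delta=\emptyset$.

We use two rules. If $C\subseteq S$ contains all its ancestors in $\mathcal G[S]$, then summing in reverse topological order gives

$$\sum\nolimits_{S\setminus C}Q[S]=Q[C].\tag{2}$$

If $C$ is a union of components of $\mathcal G[S]_{\underline O}$, then

$$Q_O[S]=Q_O[C]\;Q_O[S\setminus C],\tag{3}$$

because the two parts share no exogenous variable, and no summed variable has a child in the other part.

**Lemma 1 (Extracting a Factor).** *Let $C$ be a union of components of $\mathcal G[S]_{\underline O}$. List $S\cap O$ in topological order as $O_1,\dots,O_m$, and let $p_t$ be the sum of $Q_O[S]$ over $O_{t+1},\dots,O_m$. Wherever $Q_O[S]>0$,*

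$$Q_O[C]=\prod_{t:\,O_t\in C}p_t/p_{t-1}.$$

*Proof.* Let $S_t=An(\{O_1,\dots,O_t\})$ in $\mathcal G[S]$. By (2) and (3),

$$p_t=Q_O[S_t\cap C]\;Q_O[S_t\setminus C].$$

A directed path in $\mathcal G[S]$ from a vertex of $S_t\setminus S_{t-1}$ to $O_t$ meets no other member of $O$. Hence $S_t\setminus S_{t-1}$ lies in the component of $O_t$. So from $t-1$ to $t$, only the first factor changes if $O_t\in C$, and only the second changes otherwise. The product therefore telescopes to $Q_O[S_m\cap C]$, which equals $Q_O[C]$ by (2). ∎

**Factors from the Source.** Suppose $\mathcal G[D]$ is a single c-component. Start with $F=V$. Alternately replace $F$ by $An(D)$ in $\mathcal G[F]$, and by the c-component of $\mathcal G[F]$ containing $D$, until neither step changes $F$. Call the result the *hull* of $D$. By construction, $\mathcal G[F]$ is a single c-component in which every vertex has a directed path to $D$. This iteration is Tian and Pearl's *Identify*, which succeeds when the hull is $D$.

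**Lemma 2.** *If $D$ is its own hull, then $Q[D]$ is computable from a positive $P(v)$.*

*Proof.* Start from $Q[V]=P(v)$. Use (2) at each ancestor step, and Lemma 1 with $O=S=F$ at each c-component step. ∎

## 4 Transporting Conditional Distributions

Put $Z=X\cup Y$, let $L=An(Z)$ in $\mathcal G^*$, and let $\mathcal K=\mathcal G^*[L]$. From now on, $Pa$ refers to $\mathcal G^*$.

**Definition 2.** A c-component of $\mathcal K$ is *good* if it is disjoint from $\Delta$ and is its own hull in $\mathcal G$. Otherwise it is *bad*. For $O\subseteq V$, let $R_O$ be the union of the components of $\mathcal K_{\underline O}$ that meet $Z\setminus O$. A *block* is a component of $\mathcal K_{\underline{Z\cup W}}$ contained in $R_X$.

The hull here is well defined by (1). The blocks partition $R_X$, and each is a union of c-components of $\mathcal K$.

Algorithm 1 restates CB's Algorithm 2 in this notation. Their $\mathbf A$ and $\mathbf H$ are $R_X\cap Z$ and $R_X\setminus Z$, their $(\mathbf A_i\|\mathbf H_i)$ are the blocks, and their $\mathbf{N_A}$ is $N\cap(Z\cup W)$. We carry out their call to *Identify\** by running *Identify* on each c-component of the block. Corollary 1 will confirm that this succeeds exactly when the block's factor is identifiable, which is CB's specification of that call.

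> **Algorithm 1** *Transport\**, amended
>
> 1. Let $I$ be the set of blocks whose c-components are all good. Let $N$ be the union of the other blocks.
> 2. If $Pa(N)\cap Z\not\subseteq W$, return Fail.
> 3. List $W\cap L$ as $W_1,\dots,W_m$ in a topological order of $\mathcal K$. Set $q=\prod_{t:\,W_t\in N}P^*(w_t\mid w_1,\dots,w_{t-1})$.
> 4. Set $g=\sum_{(R_X\cap W)\setminus Z}\;q\prod_{B\in I}Q_{Z\cup W}[B]$.
> 5. Return $g/\sum_Y g$.

Only steps 2 and 3 are amended. The printed version fails when $N\cap Z\not\subseteq W$, and it takes $q$ to be the target marginal of $N\cap W$. Example 1 shows that the test must change. The same example with $W=\{X,Y\}$ shows that $q$ must change.

**Lemma 3.** *Let $B$ be a block. If $Pa(B)\cap Z\not\subseteq W$, then $B\subseteq R_W$. Otherwise $B$ is a component of $\mathcal K_{\underline W}$ and is disjoint from $R_W$.*

*Proof.* The block is connected in $\mathcal K_{\underline W}$. In the first case, some vertex of $Z\setminus W$ lies in $B$ or has an edge into $B$ in that graph.

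In the second case, a directed edge of $\mathcal K_{\underline W}$ that touches $B$ has its tail in $Pa(B)\setminus W$, hence outside $Z$. So every edge of $\mathcal K_{\underline W}$ touching $B$ belongs to $\mathcal K_{\underline{Z\cup W}}$ and stays within $B$. Thus $B$ is a component, and it misses $Z\setminus W$. ∎

**Adding Bits along a Forest.** All sums of bits are modulo 2. Suppose $D\subseteq F$ and every vertex of $F$ has a directed path to $D$ within $F$. For each vertex of $F\setminus D$, keep the first edge of one shortest such path, and write $j\leadsto i$ for a kept edge. Given input bits $r_i$, consider the equations

$$a_i=r_i+\sum\nolimits_{j\leadsto i}a_j\qquad(i\in F).\tag{4}$$

The system is triangular, so $r\mapsto a$ is a bijection, and it remains one if some kept edges are dropped. The bit of a *root* $i\in D$ is read by no equation, and every other bit is read exactly once. Adding the equations gives

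$$\sum\nolimits_{i\in D}a_i=\sum\nolimits_{i\in F}r_i.\tag{5}$$

We use this system twice. The first use adapts the parity models for hedges of Shpitser and Pearl [2006a], which Bareinboim and Pearl [2012] brought to transportability.

**Lemma 4 (An Undetermined Parity).** *Let $D$ be a bad c-component, and write $\sigma=\sum_{i\in D}b_i$ for $b\in\{0,1\}^V$. There are two pairs, numbered 0 and 1, with binary variables $b_i$ and possibly nonpositive distributions, such that:*

1. *no equation reads $b_i$ for $i\in D$;*
2. *the two sources give $b$ the same law, which is uniform either on $\{0,1\}^V$ or on $\{\sigma=0\}$;*
3. *$b$ is uniform on $\{0,1\}^V$ in target 0, and uniform on $\{\sigma=0\}$ in target 1.*

*Proof.* In either diagram, suppose $F\supseteq D$ induces a single c-component in which every vertex has a directed path to $D$. Define a model $E_F$ as follows. Put an independent fair exogenous bit on each edge of a bidirected spanning tree of $F$, and let $r_i$ be the sum of the bits at $i$. On $F$, let $b$ solve (4). Outside $F$, let the $b_i$ be independent fair coins.

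Each edge bit enters two inputs, so $r$ has even weight. The linear map from the $|F|-1$ edge bits to $r$ is injective, since a nonempty set of tree edges has a vertex of degree one. Thus $r$ is uniform on the even-weight vectors. By (5), $b$ is uniform on $\{\sigma=0\}$.

Let $E_F^\circ$ be $E_F$ with the equation of every variable in $\Delta$ replaced by a fresh fair coin. By (1), it uses only edges common to both diagrams. Any proper subfamily of the $r_i$ consists of independent fair bits. So if $F$ meets $\Delta$, the new triangular system has independent fair inputs, and $b$ is uniform on $\{0,1\}^V$.

Choose the models from the following table. "Coins" means that all variables are independent fair coins. The model $E_D$ is built in $\mathcal G^*$. In the last row, $F\ne D$ is the hull of $D$, and $E_F$ is built in $\mathcal G$.

| | source 0 | target 0 | source 1 | target 1 |
|---|---|---|---|---|
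| $D\cap\Delta\ne\emptyset$ | coins | coins | $E_D^\circ$ | $E_D$ |
| $D\cap\Delta=\emptyset$ | $E_F$ | $E_F^\circ$ | $E_D$ | $E_D$ |

It remains to check that the hull $F$ meets $\Delta$. If it did not, (1) would give $\mathcal G^*[F]=\mathcal G[F]$. Then $F$ would consist of ancestors of $D$ in $\mathcal G^*$, so it would lie in $L$, and it would be connected by bidirected edges of $\mathcal K$. This is impossible, because $D\subsetneq F$ is a c-component of $\mathcal K$. ∎

**Hiding the Parity.** The second use of (4) carries $\sigma$ to $Z$. We mask it with random keys that cancel in the total, as in the one-time pad [Shannon, 1949] and additive secret sharing. The idea of following a path to $Y$ to handle a conditional query goes back to Shpitser and Pearl [2006b].

**Lemma 5 (Two Paths).** *If a bad c-component $D$ lies in $R_X\cap R_W$, then $P^*(y|x)$ is not transportable.*

*Proof.* Fix $d\in D$. For each $O\in\{X,W\}$, choose a simple path $\pi_O$ in $\mathcal K_{\underline O}$ from $d$ to a vertex $z_O\in Z\setminus O$. The path may have length zero.

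Give each edge of each path its own fair bit, called a *key*. An edge on both paths gets two keys. The key of a bidirected edge is an exogenous variable shared by its ends. The key of a directed edge is drawn privately by the tail, which includes it in its value so that the head can read it. Also give each $i\in L$ a private noise bit $n_i$ with $\Pr(n_i=1)=1/4$.

In each of the four models of Lemma 4, generate $b$ as before. Take the keys $k$ and the noise bits $n$ mutually independent and independent of $b$. In the targets, let $(c_i)_{i\in L}$ solve (4) on a forest of $\mathcal K$ with root set $Z$, with inputs

$$r_i=\mathbf 1_{i\in D}\,b_i+(\text{sum of the keys on edges at }i)+n_i.\tag{6}$$

In the sources, use the same equations, except that $c_i=n_i$ for $i\in\Delta\cap L$. In all four models, the observed value of $i$ is the tuple consisting of

- $b_i$, if $i\notin D$;
- $c_i$, if $i\in L$;
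- the keys of the directed path edges with tail $i$.

These models form two pairs. Leaving $b_i$ out of the value of $i\in D$ is allowed because no other variable reads it. The mechanisms outside $\Delta$ agree within each pair, and by (1) the sources use only edges of $\mathcal G$.

*Positivity.* In each model, the observed $b_i$ and the observed keys are independent fair bits. Given $(b,k)$, the map $n\mapsto c$ is a bijection. Hence every value of $V$ has positive probability.

*The sources agree.* In both sources, $V$ is the same function of $(b,k,n)$, and this triple has the same law.

*The targets agree on $X$, and they agree on $W$.* In both targets, $V$ is the same function of $(b,k,n)$. The law of this triple in target 1 is its law in target 0 conditioned on $\sigma=0$. It therefore suffices to show that each $O\in\{X,W\}$ is independent of $\sigma$ in target 0.

Flip $b_d$ and every key of $\pi_O$. This preserves the law of $(b,k,n)$ and changes $\sigma$. In (6), one summand flips at $z_O$, two flip at every other vertex of the path, and none flips elsewhere. So only the input $r_{z_O}$ changes. Since $z_O$ is a root, $c_{z_O}$ is the only $c_i$ that changes.

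The bit $b_d$ is unobserved. The flipped keys are observed only at tails of directed edges of $\mathcal K_{\underline O}$. These tails lie outside $O$, as does $z_O$. Thus the flip leaves the value of $O$ unchanged, and $O$ has the same law given $\sigma=0$ as given $\sigma=1$.

*The targets disagree on $Z$.* Every key enters two inputs, so (5) gives

$$\sum\nolimits_{i\in Z}c_i=\sigma+\sum\nolimits_{i\in L}n_i.$$

This bit is zero with probability $1/2$ in target 0, and with probability $(1+2^{-|L|})/2$ in target 1.

The two pairs therefore agree on $P(v)$, $P^*(w)$ and $P^*(x)$, but not on $P^*(x,y)$. Hence they disagree on $P^*(y|x)$. ∎

**Theorem 1 (Completeness).** *The following are equivalent:*

*(a) $P^*(y|x)$ is transportable from $P(v)$ and $P^*(w)$;*

*(b) every c-component of $\mathcal K$ contained in $R_X\cap R_W$ is good;*

*(c) Algorithm 1 does not fail.*

*When they hold, Algorithm 1 returns $P^*(y|x)$. If the printed algorithm fails, the query is not transportable.*

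*Proof.* Lemma 5 gives (a)⇒(b). If step 2 fails, some block $B$ containing a bad c-component has $Pa(B)\cap Z\not\subseteq W$. By Lemma 3, it lies in $R_X\cap R_W$. This gives (b)⇒(c).

Assume (c). By (2) and (3),

$$P^*(x,y)=Q^*_Z[L]=Q^*_Z[R_X]\;Q^*_Z[L\setminus R_X].$$

The last factor does not depend on $y$, because $R_X$ contains $Y$ and its children in $\mathcal K$. It thus suffices to show that $g=Q^*_Z[R_X]$ and that $g$ is computable from the data. By (3),

$$Q^*_Z[R_X]=\sum_{(R_X\cap W)\setminus Z}Q^*_{Z\cup W}[N]\prod_{B\in I}Q^*_{Z\cup W}[B].\tag{7}$$

Each $B\in I$ misses $\Delta$, so $Q^*[B]=Q[B]$. By (3), this is the product of the factors of its c-components, which Lemma 2 computes from $P(v)$.

Since step 2 did not fail, $N\cap Z\subseteq W$, and so $Q^*_{Z\cup W}[N]=Q^*_W[N]$. By Lemma 3, $N$ is a union of components of $\mathcal K_{\underline W}$. Lemma 1, applied to $Q^*_W[L]=P^*(w_1,\dots,w_m)$, gives $Q^*_W[N]=q$. Hence (7) equals $g$. This proves (a) and the correctness of the output.

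Finally, $N\subseteq Pa(N)$, so failure of the printed test implies failure of step 2. ∎

**Remark.** The equivalence also holds if the target is only required to satisfy $P^*(x)>0$. Lemma 5 is unaffected. For the other direction, let $w'$ denote a value of $W\cap(R_X\cup X)$. The corresponding summand of (7), multiplied by $Q^*_Z[L\setminus R_X]>0$, equals $P^*(x,y,w')$. So summands with $P^*(w')=0$ may be omitted. For the others, $Q^*_W[N]$ depends only on $w'$, and Lemma 1 evaluates it at any extension of $w'$ with positive probability.

## 5 Identifying Factors and Plans

We first confirm that step 1 makes the decisions that CB require of *Identify\**.

**Corollary 1.** *For a block $B$ disjoint from $\Delta$, the factor $Q_{Z\cup W}[B]$ is identifiable from $P(v)$ and $\mathcal G$ if and only if all c-components of $B$ are good.*

*Proof.* Sufficiency follows from (3) and Lemma 2. For necessity, form a new instance with source diagram $\mathcal G$ and

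$$\Delta'=X'=V\setminus B,\qquad Y'=B\cap(Z\cup W),\qquad W'=\emptyset.$$

Its target diagram is $\mathcal G$ without the edges that have an arrowhead in $X'$. In every pair for this instance, the query equals the source factor $Q_{Z\cup W}[B]$.

Each vertex of $B$ has a directed path to $Y'$ in $\mathcal G^*[B]=\mathcal G[B]$: follow a directed path of $\mathcal K$ toward $Z$ until it first meets $Z\cup W$. Hence $B\subseteq R_{X'}\cap R_{W'}$ in the new instance. A bad c-component of $B$ remains a bad c-component there, and Lemma 5 applies. ∎

A *dynamic plan* replaces the mechanism of each $i\in\Delta$ by a known, possibly randomized, function of its parents in $\mathcal G^*$. No bidirected edge of $\mathcal G^*$ then touches $\Delta$. Tian [2008] reduced the evaluation of plans to the identification of c-factors, and CB state that his condition is necessary. Our construction gives necessity directly.

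**Corollary 2.** *The distribution $P^*(y)$ is determined by $P(v)$ and the plan, for every plan with diagram $\mathcal G^*$, if and only if every c-component of $\mathcal G^*[An(Y)]$ outside $\Delta$ is good.*

*Proof.* Take $X=W=\emptyset$, so that $R_X=R_W=L$. Then $P^*(y)=\sum_{L\setminus Y}\prod_D Q^*[D]$, where $D$ ranges over the c-components of $\mathcal K$. The plan supplies the factors of the singletons in $\Delta$, and Lemma 2 supplies the good factors.

Conversely, apply Lemma 5 to a bad $D$ disjoint from $\Delta$. In both targets, each $i\in\Delta$ draws $b_i$ as a fair coin and computes its other coordinates by the same rule. The two targets therefore follow the same plan, yet they disagree on $P^*(y)$. ∎

## 6 Conclusions

A conditional query fails to be transportable exactly when some bad c-component has two paths among the query's ancestors. One leads to $Y$ and uses no directed edge out of $X$. The other leads to an unmeasured query variable and uses no directed edge out of $W$. Keys placed on these two paths give the counterexample, with no induction on the graph and no case analysis of how the paths meet. This proves the completeness claim of CB as printed, and their full equivalence once the two lines exposed by Example 1 are amended.
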